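\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\title{Local Private Information Retrieval on Pyramid and Cyclic Storage: Capacity to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine asymptotically how far the known rate for local private information retrieval (LPIR) on the pyramid storage graph can be improved. Nomeir, Meel and Ulukus introduced this graph with a scheme whose rate tends to $\frac12$ as the number of servers $N$ grows. We prove that the capacity with equal-length messages is $1-(\kappa+o(1))/\sqrt N$, where $\kappa$ is the value of an explicit variational problem and $1.26\le\kappa<1.287$. If the scheme may choose the message lengths, the same law holds with a strictly smaller constant, which lies between $1.207$ and $1.25$. Both results hold whenever every privacy set exceeds the storage of its server by $o(\sqrt N)$ indices, and the converse bounds cover non-linear schemes. For even $N$, equal lengths and two-sided $h$-neighbor privacy with $0\le h\le N/2$, we show that the capacity is $\frac{N}{N+2h}+O(N^{-1/2})$. Finally, when each message is stored on $\rho$ consecutive servers of a cycle with $N\ge2\rho$ servers, we show that the LPIR capacity is $1-\sqrt{2/\rho}+O(1/\rho)$.
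\end{abstract}

\section{Introduction and Motivation}
In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ servers, none of which may learn which message is wanted. With full replication, the rate $1-\frac1N$ is achievable \cite{shah}, and it is optimal as $K$ grows \cite{sunjafar}. In graph PIR (GPIR) \cite{raviv,banawan,sadeh}, each server holds only some of the messages. If every message has at least $\rho$ copies, the rate $\frac{\rho-1}{N}$ is achievable \cite{jiajafar}.

Local PIR (LPIR) \cite{local} asks for privacy only at the servers that hold the desired message. Reference \cite{local} treats storage with two copies per message and shows, among other results, that the cyclic graph has capacity $\frac12$. Nomeir, Meel and Ulukus \cite{source} interpolate between LPIR and GPIR by giving each server its own privacy set. They also introduce the pyramid storage graph, whose servers hold prefixes and suffixes of the message list. For local privacy, and for two settings with larger privacy sets at the edge-servers, they achieve the rates
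\begin{align}\label{old}
\frac{t^2+5t}{2t^2+10t+4}\quad(N=2t),\qquad \frac{t^2+6t+3}{2t^2+11t+9}\quad(N=2t+1).
\end{align}
Both tend to $\frac12$. We are not aware of a better published rate for this graph, or of any converse bound for it.

In this paper, we show that the capacity in all three settings tends to $1$, and we find the leading term of the gap (Theorem~\ref{thm_main}). With equal message lengths, or lengths in the proportions used in \cite{source}, the gap is $(\kappa+o(1))/\sqrt N$. With freely chosen lengths, the constant is strictly smaller. Both constants are characterized by variational formulas and bounded numerically; we do not obtain closed forms for them. For even $N$ and equal lengths, we also follow the capacity from $1$ down to $\frac12$ as the privacy sets grow (Theorem~\ref{thm_large}). Thus the limit of \eqref{old} can be reached even under full privacy. The same tools give the LPIR capacity of cyclic storage with $\rho$ copies and $N\ge2\rho$ up to $O(1/\rho)$ (Theorem~\ref{thm_cyclic}).

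The square root comes from a trade-off. A group of $s$ servers can run the scheme of \cite{shah} on the messages they share, losing one symbol in $s$ to interference. However, a larger group shares fewer messages, and each member must receive a dummy query when one of its other messages is wanted. To reach the optimal constants, we let the dummy queries of one group carry side information for another. On the pyramid, we also align the interference of prefix groups with that of suffix groups.

Some ingredients are known. Splitting a storage system into fully-replicated subsystems is standard in storage-constrained PIR \cite{woolsey}. Confining the interference to a small subspace with a prescribed zero pattern is the idea behind \cite{jiajafar}. Our converse starts from the chain-rule argument of \cite{sunjafar}, versions of which are applied to graphs in \cite{sadeh,local,source}. What we add is the coupling between groups, and a weighting of the chain-rule bounds that shows the coupling to be optimal to second order.

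Section~\ref{sec_form} sets up the model, and Section~\ref{sec_ex} gives two examples. Section~\ref{sec_gen} proves three general lemmas. Sections~\ref{sec_cyc} and~\ref{sec_pyr} apply them to cyclic and pyramid storage, and Section~\ref{sec_conc} concludes.

\emph{Notations:} We write $[a:b]=\{a,\ldots,b\}$, $[a]=[1:a]$, $x^+=\max(x,0)$ and $W_\cS=(W_j)_{j\in\cS}$. Entropies are in $q$-ary units.

\section{Problem Formulation}\label{sec_form}
\subsection{Preliminaries}
Server $n$ stores the messages indexed by $\cI_n$ and has a privacy set $\cP_n$, with $\cI_n\subseteq\cP_n\subseteq[K]$. Local privacy means $\cP_n=\cI_n$ for all $n$. Let $\cR_k=\{n:k\in\cI_n\}$ and $\cN_k=\{n:k\in\cP_n\}$.

\begin{definition}[Pyramid storage \cite{source}]
Let $K=\lfloor N/2\rfloor+3$ and $\cI_n=[\max(1,n-\lceil N/2\rceil+1):\min(n+2,K)]$. Equivalently, there is one \emph{left server} storing $[1:m]$ for each $m\in[3:K-1]$, and one \emph{right server} storing $[m:K]$ for each $m\in[2:K-2]$. For odd $N$, one more server stores $[1:K]$, and we count it as a left server.
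\end{definition}

\begin{definition}[Cyclic storage with $\rho$ copies]
In $\mathbf C_{N,\rho}$, we have $K=N$ and $\cI_n=[n-\rho+1:n]$ modulo $N$. The cyclic graph is the case $\rho=2$.
\end{definition}

\subsection{Problem Statement}
We use the model of \cite{source}. The messages are independent, and $W_k$ is uniform on $\mathbb F_q^{L_k}$. When the desired index is $\theta=k$, server $n$ receives a query $Q_n^{[k]}$, which may be null. It returns $A_n^{[k]}$, a fixed function of this query and its storage. The collection $\cQ$ of all queries is independent of the messages. Privacy requires that $Q_n^{[k]}$ have the same distribution for all $k\in\cP_n$. Decodability requires $H(W_k|A_{[N]}^{[k]},\cQ)=0$.

The download is $D_k=\sum_nH(A_n^{[k]})$. We call $E_k=D_k-L_k$ the \emph{excess} and put $E=\sum_kE_k$. The rate $R=\sum_kL_k/\sum_kD_k$ then satisfies
\begin{align}\label{rate}
\frac1R=1+\frac{E}{\sum_kL_k}.
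\end{align}
Both equal and unequal lengths appear in \cite{source}. We therefore write $C$ for the supremum of $R$ over schemes with $L_1=\cdots=L_K$, and $C^*$ for the supremum over schemes with any positive lengths. Clearly, $C\le C^*$.

\section{Motivating Examples}\label{sec_ex}
Our schemes use query vectors $X=(X_j)_{j\in[K]}$ with $X_j\in\mathbb F_q^{L_j}$. The answer to $X$ is the single symbol $\sum_j\langle X_j,W_j\rangle$. We write $X[\cT]$ for $X$ with the blocks outside $\cT$ set to zero.

\begin{example}[Pyramid with $N=10$]\label{ex_groups}
Here $K=8$. Servers $2,\ldots,5$ all store $W_{[1:4]}$, and servers $6,\ldots,9$ all store $W_{[5:8]}$. Let all lengths be $3$, let $X$ and $Z$ be uniform vectors supported on $[1:4]$ and $[5:8]$, and let $e_i$ select the $i$th symbol of $W_\theta$. Table~\ref{tab} gives the queries for $\theta\le4$, and the other cases are mirror images. The total download is $2(4+5+6+7)=44$. The rate is $\frac{6}{11}$, compared with $\frac{25}{52}$ in \eqref{old}. The queries $Z$ in the table are dummies.
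\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
server&2&3&4&5&6&7&8&9\\ \hline
$\theta=1$&$X$&$X+e_1$&$X+e_2$&$X+e_3$&&&&\\ \hline
$\theta=2$&$X$&$X+e_1$&$X+e_2$&$X+e_3$&$Z$&&&\\ \hline
$\theta=3$&$X$&$X+e_1$&$X+e_2$&$X+e_3$&$Z$&$Z$&&\\ \hline
$\theta=4$&$X$&$X+e_1$&$X+e_2$&$X+e_3$&$Z$&$Z$&$Z$&\\ \hline
\end{tabular}
\caption{Queries in Example~\ref{ex_groups}. Servers $1$ and $10$ are never contacted.}\label{tab}
\end{table}
\end{example}

\begin{example}[Aligning the two sides]
Let $\theta=k$. Consider $m$ groups of left servers that work on $[1:j_i]$ with $j_i>k$, and $m$ groups of right servers that work on $[j_i':K]$ with $j_i'<k$, all disjoint. Used separately, they lose $2m$ symbols to interference. Instead, take independent uniform vectors $X,Z$ and put $T_i=X[k+1:j_i]+Z[j_i':k-1]$. Use $X[1:k]+T_i$ in the $i$th left group and $Z[k:K]+T_i$ in the $i$th right group. Every vector is still uniform on the interval of its group, but the interference now occupies at most $m+2$ dimensions.
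\end{example}

\section{Results on General Graphs}\label{sec_gen}
For $k\in\cP_n$ and $\cS\subseteq[K]$, let
\begin{align}
H_n(\cS)=H(A_n^{[k]}|W_\cS,\cQ).
\end{align}
Since $\cQ$ is independent of the messages, $H_n(\cS)$ is the expectation of a function of $Q_n^{[k]}$ alone. By privacy, it is the same for all $k\in\cP_n$. It depends on $\cS$ only through $\cS\cap\cI_n$, it is non-increasing in $\cS$, and $H_n(\cI_n)=0$.

\begin{lemma}\label{lem_order}
Fix $k$ and a total order $\prec$ on $[K]$. Let $\cS_j=\{i:i\prec j\}$ and $p_n(j)=H_n(\cS_j)-H_n(\cS_j\cup\{j\})$. Every scheme satisfies
\begin{align}
L_k&\le\sum_{n\in\cR_k}H_n([K]\setminus\{k\}),\label{signal}\\
E_k&\ge\sum_{j\prec k}\sum_{n\in\cR_k}p_n(j)+\sum_{j\succ k}\max_{n\in\cR_k}p_n(j).\label{order}
\end{align}
\end{lemma}
\begin{proof}
We drop the superscript $[k]$. By decodability, $L_k=H(A_{[N]}|W_{[K]\setminus\{k\}},\cQ)$. The answers outside $\cR_k$ are determined by the conditioning, so subadditivity gives \eqref{signal}. Next,
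\begin{align}
D_k&\ge\sum_nI(A_n;W_{\cS_k}|\cQ)+\sum_nH(A_n|W_{\cS_k},\cQ)\nonumber\\
&\ge\sum_{j\prec k}\sum_{n\in\cR_k}p_n(j)+H(A_{[N]}|W_{\cS_k},\cQ).
\end{align}
The last entropy equals $\sum_{j\succeq k}I(A_{[N]};W_j|W_{\cS_j},\cQ)$. The term $j=k$ is $L_k$, and every other term is at least $p_n(j)$ for each $n\in\cR_k$.
\end{proof}

\begin{lemma}\label{lem_elem}
For finitely many $x_0,x_1,\ldots\ge0$ and an integer $s\ge1$,
\begin{align}
\sum_t\min(t,s)\,x_t+\frac{s(s+1)}2\max_{t<s}x_t\ge s\sum_tx_t.
\end{align}
\end{lemma}
\begin{proof}
The right side exceeds the first sum by $\sum_{t<s}(s-t)x_t$.
\end{proof}

\begin{definition}[Rows]
A \emph{row} is a server $n$ together with a \emph{support} $\cT\subseteq\cI_n$. It accepts one query vector supported on $\cT$ and returns one symbol. When $\theta=k$, the row is \emph{useful} if $k\in\cT$, \emph{idle} if $k\in\cI_n\setminus\cT$, and \emph{active} in either case.
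\end{definition}

\begin{lemma}\label{lem_rows}
Fix message lengths and a list of rows, of which $U_k$ are useful for $\theta=k$. Suppose that for each $k$ there are $M_k$ random query vectors, called components, and that each active row is assigned the sum of a fixed subset of them, such that:
\begin{enumerate}
\item at each server in $\cR_k$, the assigned vectors are independent, and each is uniform among the vectors supported on the support of its row;
\item some $M_k'$ idle rows and some $M_k'$ components have the identity as their incidence matrix;
\item $L_k\le U_k-(M_k-M_k')$.
\end{enumerate}
Then, for any privacy sets, there is a scheme that retrieves $W_k$ by downloading one symbol per row from the servers in $\cN_k$, and nothing else.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the column space of the incidence matrix of active rows against components. It has dimension at most $M_k$, and its projection on the idle coordinates has dimension at least $M_k'$. Hence the vectors in $\mathcal V$ that vanish on the idle rows form a space of dimension at most $M_k-M_k'$. It follows that there are $L_k$ useful rows whose coordinate vectors $b_1,\ldots,b_{L_k}$ are independent modulo $\mathcal V$.

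Add to the query of the $i$th such row the unit vector that selects the symbol $W_k(i)$. The vector of answers then lies in $\sum_iW_k(i)b_i+\mathcal V$, which determines $W_k$. The added vectors are deterministic and respect the supports, so the first condition still holds. Rows at servers in $\cN_k\setminus\cR_k$ receive fresh uniform vectors on their supports. Server $n$ therefore sees the same distribution for all $k\in\cP_n$.
\end{proof}

\section{Results on Cyclic Graphs}\label{sec_cyc}
\begin{theorem}[Cyclic storage with $\rho$ copies and local privacy]\label{thm_cyclic}
For $\mathbf C_{N,\rho}$ with $\rho\ge2$, $N\ge2\rho$ and $\cP_n=\cI_n$,
\begin{align}
1-\frac{\lceil\sqrt{2\rho}\,\rceil+4}{\rho}\le C\le C^*\le\frac{\rho}{\rho+\sqrt{2\rho}-5/2}.
\end{align}
In particular, both capacities are $1-\sqrt{2/\rho}+O(1/\rho)$, uniformly in $N$.
\end{theorem}

\begin{proof}
For the upper bound, let $p_{n,j}=H_n([n-\rho+1:j-1])-H_n([n-\rho+1:j])$ for $j\in\cI_n$. Apply \eqref{order} with the messages listed cyclically from $k-\rho+1$. Since $N\ge2\rho$, every server in $\cR_k=[k:k+\rho-1]$ has its messages listed in their natural order. Its increments are therefore the $p_{n,j}$. Summing over $k$ gives
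\begin{align}
E\ge\sum_j\left(\sum_{t=0}^{\rho-1}t\,p_{j+t,j}+\sum_{i=1}^{\rho-1}\ \max_{0\le t<\rho-i}p_{j+t,j}\right).
\end{align}
Let $s\ge1$ be the largest integer with $s(s+3)/2\le\rho$, so that $s>\sqrt{2\rho}-5/2$. For each $j$, the number of maxima that range over all $t<s$ is $\rho-s\ge s(s+1)/2$. Lemma~\ref{lem_elem} thus gives $E\ge s\sum_{n,j}p_{n,j}=s\sum_nH_n(\emptyset)$. By \eqref{signal}, $\sum_kL_k\le\rho\sum_nH_n(\emptyset)$, and \eqref{rate} gives $1/R\ge1+s/\rho$.

For the lower bound, let $s=\lceil\sqrt{2\rho}\,\rceil$ and $w=\rho-s+1$. We may assume $w>5$, since the bound is otherwise trivial. Give each server $s$ rows, one for each interval of length $w$ in its storage. By symmetry, take $\theta=0$ and label the messages of the servers in $\cR_0$ by $[-\rho+1:\rho-1]$. There are $w$ useful supports, with $s$ rows each. On each side of $0$ there are $s-1$ idle supports, with $\binom s2\ge w$ active rows in total.

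Take independent uniform vectors $X^0,\ldots,X^{s-1}$. Assign $X^{j\bmod s}[\cT]$ to every row with the useful support $\cT=[j:j+w-1]$. Split this vector into a \emph{head}, on the indices in $[-s+1:s-1]$, a \emph{left tail} below them, and a \emph{right tail} above them. There are at most $3s$ different heads: at most $s$ from supports that contain $[-s+1:s-1]$, and at most $2s$ from the others.

For each idle support, draw a fresh uniform vector on it and assign it to its active rows. Then add each of the $w$ right tails to a different idle row on the right. This respects the supports, since every right tail is supported on $[s:w-1]$, which every idle support on the right contains. Treat the left tails symmetrically.

At any one server, the useful rows use different vectors $X^c$, and the idle rows are masked by different fresh vectors. So the first condition of Lemma~\ref{lem_rows} holds. The components are the heads, the fresh vectors and the $2w$ tails, and the second condition holds for the tails. Thus $M_k-M_k'\le5s$, and we can take $L_k=s(w-5)$. The download is $\rho s$ symbols, so the rate is at least $(w-5)/\rho=1-(s+4)/\rho$.
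\end{proof}

\section{The Pyramid Storage Graph}\label{sec_pyr}
Call a pair $(a,b)$ of measurable functions on $[0,1]$ \emph{admissible} if $a,b\ge0$ and $a+b\le1$. For such a pair, let
\begin{align}
\alpha(x)=\int_0^xa,\qquad\beta(x)=\int_x^1b,\qquad\phi=2\sqrt{\alpha(1-b)},\qquad\psi=2\sqrt{\beta(1-a)}.
\end{align}
With suprema over admissible pairs, define
\begin{align}\label{kappa}
\kappa=\sup_{(a,b)}\ \essinf_{0<x<1}\big(\phi(x)+\psi(x)\big),\qquad
\kappa^*=\sup_{(a,b)}\ \essinf_{0<x<1}\ \min\left(\frac{\phi(x)}x,\frac{\psi(x)}{1-x}\right).
\end{align}

\begin{theorem}[Pyramid graph with local or nearly local privacy]\label{thm_main}
Consider the pyramid storage graph with privacy sets such that $\max_n|\cP_n\setminus\cI_n|=o(\sqrt N)$. Over any finite field, as $N\to\infty$,
\begin{align}\label{main}
C=1-\frac{\kappa+o(1)}{\sqrt N},\qquad C^*=1-\frac{\kappa^*+o(1)}{\sqrt N}.
\end{align}
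The constants satisfy
\begin{align}\label{numbers}
\frac{1+\sqrt2}2\le\kappa^*\le\frac54<1.26\le\kappa\le\sqrt{\frac{3\sqrt3}\pi}<1.287.
\end{align}
\end{theorem}

\begin{remark}
The three pyramid settings of \cite{source} have $|\cP_n\setminus\cI_n|\le2$, so Theorem~\ref{thm_main} covers them. That paper takes $L_k=|\cR_k|$, and these numbers agree up to a factor $1+O(1/N)$. Messages can be shortened without increasing the total download, by fixing the surplus symbols to suitable values. Hence the formula for $C$ also holds for lengths proportional to $|\cR_k|$.
\end{remark}

\begin{theorem}[Pyramid graph with larger privacy sets]\label{thm_large}
Let $N\ge6$ be even, and let $\Lambda=\min\{|\cP_n|+|\cP_{n'}|:\cI_n\cup\cI_{n'}=[K]\}$. For any privacy sets, $C\le K/\Lambda$. If $\big||\cP_{n+1}|-|\cP_n|\big|\le\lambda$ for all $n$, where $\lambda$ is a constant, then $C=K/\Lambda-O(N^{-1/2})$. In particular, under two-sided $h$-neighbor privacy, $\cP_n=\bigcup_{|n'-n|\le h}\cI_{n'}$, we have
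\begin{align}
C=\frac N{N+2h}+O(N^{-1/2}),\qquad\text{uniformly for }0\le h\le N/2.
\end{align}
\end{theorem}

\begin{remark}
The case $h=N/2$ is GPIR. For $h=\lceil\sqrt N\rceil$, the bound $C\le K/\Lambda$ gives $1-C\ge(2-o(1))/\sqrt N$. Thus $o(\sqrt N)$ cannot be replaced by $O(\sqrt N)$ in Theorem~\ref{thm_main}.
\end{remark}

Both halves of the proof of \eqref{main} lead to the function
\begin{align}\label{Gamma}
\Gamma(u,v,y,z)&=\max(u+y,\ v+z,\ y+z)\nonumber\\
&=\max_{a,b\ge0,\ a+b\le1}\big(au+(1-b)y+bv+(1-a)z\big).
\end{align}
Here $u,v$ measure the interference created by the left and right servers, and $y,z$ measure their idle downloads. Throughout, $2K=N+O(1)$.

\subsection{Converse for Theorem~\ref{thm_main}}
Fix any scheme. If server $n$ is the left server storing $[1:m]$, let $p_{m,j}=H_n([1:j-1])-H_n([1:j])$, which vanishes for $j>m$. If it is the right server storing $[m:K]$, let $p'_{m,j}=H_n([j+1:K])-H_n([j:K])$, which vanishes for $j<m$. These numbers are zero when there is no such server. Put $F_j=\sum_mp_{m,j}$, $G_j=\sum_mp'_{m,j}$, and
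\begin{gather}
u_k=\sum_{j>k}\max_mp_{m,j},\qquad v_k=\sum_{j<k}\max_mp'_{m,j},\qquad U_k=\sum_{j\ge k}F_j+\sum_{j\le k}G_j,\\
y_k=\sum_{j,m:\ j<k\le m}p_{m,j},\qquad z_k=\sum_{j,m:\ m\le k<j}p'_{m,j}.
\end{gather}

\begin{lemma}\label{lem_three}
For every $k$, we have $L_k\le U_k\le D_k$ and $E_k\ge\Gamma(u_k,v_k,y_k,z_k)$.
\end{lemma}
\begin{proof}
For a left server, $H_n([K]\setminus\{k\})\le H_n([1:k-1])=\sum_{j\ge k}p_{m,j}$, and the mirror bound holds for a right server. So \eqref{signal} gives $L_k\le U_k$. Next, $D_k\ge\sum_{n\in\cR_k}H_n(\emptyset)=U_k+y_k+z_k$. This gives $U_k\le D_k$ and $E_k\ge y_k+z_k$. Finally, apply \eqref{order} with the increasing order and keep only the left servers. A left server that stores some $j>k$ also stores $k$, so $E_k\ge y_k+u_k$. The decreasing order and the right servers give $E_k\ge z_k+v_k$.
\end{proof}

For any weights $a_k,b_k\ge0$ with $a_k+b_k\le1$, Lemma~\ref{lem_three} and \eqref{Gamma} give
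\begin{align}\label{weighted}
E\ge\sum_k\big(a_ku_k+(1-b_k)y_k\big)+\sum_k\big(b_kv_k+(1-a_k)z_k\big).
\end{align}
The first sum equals $\sum_jT_j$, where
\begin{align}\label{Tj}
T_j=\alpha_j\max_mp_{m,j}+\sum_{m\ge j}p_{m,j}\sum_{k=j+1}^m(1-b_k),\qquad\alpha_j=\sum_{k<j}a_k.
\end{align}
The second sum is its mirror image. We obtain the weights by smoothing an admissible pair. For $0<\delta<1$ and a bounded measurable $g$ on $[0,1]$, let
\begin{align}
\bar g(x)=\frac1\delta\int_0^\delta g\big((1-\delta)x+t\big)\,dt,\qquad0\le x\le1.
\end{align}
This function is Lipschitz.

\begin{lemma}\label{lem_smooth}
Fix an admissible pair and $\delta$. For all sufficiently large $K$, every scheme satisfies
\begin{align}
E\ge\sqrt{\frac K2}\,\sum_j\left[F_j\Big(\bar\phi\big(\tfrac jK\big)-3\sqrt\delta\Big)^++G_j\Big(\bar\psi\big(\tfrac{j-1}K\big)-3\sqrt\delta\Big)^+\right].
\end{align}
\end{lemma}
\begin{proof}
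The pair $\tilde a=(1-\delta)\bar a$, $\tilde b=(1-\delta)\bar b$ is admissible and continuous. Let $\tilde\alpha,\tilde\phi$ be its associated functions. Then $\tilde\alpha=\bar\alpha-\bar\alpha(0)\ge\bar\alpha-\delta$ and $1-\tilde b\ge\max(\delta,1-\bar b)$. Using the Cauchy--Schwarz inequality in the second step,
\begin{align}\label{phitilde}
\tilde\phi\ge2\sqrt{\bar\alpha(1-\bar b)}-2\sqrt\delta\ge\bar\phi-2\sqrt\delta.
\end{align}
Take $a_k=\tilde a(k/K)$ and $b_k=\tilde b(k/K)$. Let $\chi_j\in[\delta,1]$ be the minimum of $1-b_k$ over the $k\in[K]$ with $j\le k\le j+\sqrt{2K/\delta}$. Let $s\ge0$ be the largest integer with $\chi_js(s+1)/2\le\alpha_j$. Then $\sqrt{2\alpha_j/\chi_j}-2<s\le\sqrt{2K/\delta}$, so the inner sum in \eqref{Tj} is at least $\chi_j\min(m-j,s)$. By Lemma~\ref{lem_elem}, or trivially if $s=0$,
\begin{align}
T_j\ge\chi_jsF_j\ge\big(\sqrt{2\alpha_j\chi_j}-2\big)^+F_j.
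\end{align}
By uniform continuity, $\sqrt{2\alpha_j\chi_j}=\sqrt{K/2}\,(\tilde\phi(j/K)+o(1))$ uniformly in $j$, and this error does not depend on the scheme. Together with \eqref{phitilde}, this gives the terms in $F_j$. The second sum in \eqref{weighted} gives the terms in $G_j$ in the same way.
\end{proof}

\paragraph{Case 1: Equal lengths $L$.}
Let $0<\gamma<\kappa$, and choose an admissible pair with $\phi+\psi\ge\gamma$ almost everywhere. Then $\bar\phi+\bar\psi\ge\gamma$ everywhere. For small $\delta$, put $\gamma'=\gamma-6\sqrt\delta>0$ and
\begin{align}
\Phi=\min\big((\bar\phi-3\sqrt\delta)^+,\gamma'\big),\qquad\text{so that}\qquad\gamma'-\Phi\le(\bar\psi-3\sqrt\delta)^+.
\end{align}
Since $\phi(x)\le2\sqrt x$ and $\psi(x)\le2\sqrt{1-x}$, both $\bar\phi(0)$ and $\bar\psi(1)$ are at most $2\sqrt\delta$. Hence $\Phi(0)=0$ and $\Phi(1)=\gamma'$. Let $M$ be the Lipschitz constant of $\Phi$. Lemma~\ref{lem_smooth} and summation by parts give
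\begin{align}
\sqrt{\frac2K}\,E&\ge\sum_j\Big[F_j\Phi\big(\tfrac jK\big)+G_j\Big(\gamma'-\Phi\big(\tfrac{j-1}K\big)\Big)\Big]\nonumber\\
&=\sum_k\Big(\Phi\big(\tfrac kK\big)-\Phi\big(\tfrac{k-1}K\big)\Big)U_k\ \ge\ \gamma'L-\frac MKE,
\end{align}
where the last step uses $0\le U_k-L\le E_k$. Thus $E/(KL)\ge\gamma'/(\sqrt{2K}+M)$. Since $\gamma'$ can be taken arbitrarily close to $\kappa$, \eqref{rate} gives the converse for $C$.

\paragraph{Case 2: Arbitrary lengths.}
Let $0<\eta<\gamma<\kappa^*$, and choose an admissible pair with $\phi\ge\gamma x$ and $\psi\ge\gamma(1-x)$ almost everywhere. Then $\bar\phi\ge\gamma(1-\delta)x$ and $\bar\psi\ge\gamma(1-\delta)(1-x)$. Choose $\delta$ so small that $\gamma(1-\delta)x-3\sqrt\delta\ge(\gamma-\eta)x$ for $x\ge\eta$. By Lemma~\ref{lem_three},
\begin{align}\label{sumL}
\sum_kL_k\le\sum_jjF_j+\sum_j(K+1-j)G_j.
\end{align}
By Lemma~\ref{lem_smooth}, the terms with coefficient at least $\eta K$ sum to at most $\sqrt{2K}E/(\gamma-\eta)$.

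For the other terms, use the weights $a_k=1$, $b_k=0$. For $j\ge2$, let $s\ge1$ be the largest integer with $s(s+1)/2\le j-1$. Then $j\le(s+1)(s+2)/2\le3s^2$, and Lemma~\ref{lem_elem} gives $T_j\ge sF_j$. Also $T_1\ge2F_1$, because every left server has $m\ge3$. Hence $E\ge\sum_j\sqrt{j/3}\,F_j$, and so $\sum_{j<\eta K}jF_j\le\sqrt{3\eta K}E$. The mirror bound holds for the $G_j$. Now \eqref{sumL} yields
\begin{align}
\sum_kL_k\le\sqrt{2K}\,E\left(\frac1{\gamma-\eta}+\sqrt{6\eta}\right).
\end{align}
Taking $\eta$ small and $\gamma$ close to $\kappa^*$ gives the converse for $C^*$.

\subsection{Achievability for Theorem~\ref{thm_main}}
A \emph{left group} with end $j$ and size $s$ consists of $s$ rows with support $[1:j]$, one at each of the servers storing $[1:j],\ldots,[1:j+s-1]$. A \emph{right group} with start $j$ and size $s$ has support $[j:K]$ and uses the servers storing $[j:K],\ldots,[j-s+1:K]$. A group used \emph{separately}, as in Example~\ref{ex_groups}, delivers $s-1$ symbols of each message in its support.

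We now reuse the letters of the converse for the matching counts. Given a family of groups and $\theta=k$, let $U_k$ count the useful rows, and let $y_k$ and $z_k$ count the idle left and right rows. Let $u_k$ count the left groups with end above $k$, and $v_k$ the right groups with start below $k$.

\begin{lemma}\label{lem_scheme}
Suppose all groups have size at most $r$, at most $\mu$ left groups share an end, and at most $\mu$ right groups share a start. Let
\begin{align}
\ell_k=\max(u_k-z_k,\ v_k-y_k,\ 0)+6\mu r.
\end{align}
If the lengths $L_k=U_k-\ell_k$ are positive, they satisfy the hypotheses of Lemma~\ref{lem_rows}. Under local privacy, the resulting scheme downloads $L_k+\Gamma(u_k,v_k,y_k,z_k)+6\mu r$ symbols for $\theta=k$.
\end{lemma}
\begin{proof}
Color each left group by its end modulo $r$ and by its number among the groups with that end. There are at most $\mu r$ colors, and groups that share a server have different colors. Color the right groups likewise. Take independent uniform vectors $X^c,Z^c$ for all colors $c$. Initially, assign $X^c[1:j]$ to the active rows of a left group with color $c$ and end $j$. Assign $Z^c[j:K]$ to those of a right group with color $c$ and start $j$.

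Call a left group \emph{far} if $j\ge k+r$. Split its vector into the head $X^c[1:k+r-1]$ and the tail $X^c[k+r:j]$. Call a right group far if $j\le k-r$, with head $Z^c[k-r+1:K]$ and tail $Z^c[j:k-r]$. The other groups that have active rows are \emph{near}. There are at most $2\mu r$ different heads and at most $4\mu r$ near groups.

The support of an active right row starts at or before $k+r-1$, so it contains the support of the tail of every far left group. Likewise, the support of an active left row contains the support of the tail of every far right group. We may therefore modify the assignment in two steps.
\begin{enumerate}
\item Match as many far left groups as possible to distinct idle right rows, and as many far right groups as possible to distinct idle left rows. Add the tail of each matched group to the vector of its idle row.
\item Pair as many of the remaining far left groups as possible with remaining far right groups. In each pair, add the tail of each group to all rows of the other.
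\end{enumerate}
The vectors at a left server are its initial vectors, which use different $X^c$, plus functions of the $Z^c$. Conditioned on all $Z^c$, they are independent and uniform on their supports. The same argument applies to a right server, with $X$ and $Z$ exchanged. This is the first condition of Lemma~\ref{lem_rows}.

As components, take the heads, the initial vectors of the near groups, the sum of the two tails in each pair, and all other tails. The tails matched in Step 1 satisfy the second condition. After Step 1, at most $(u_k-z_k)^+$ far left groups and $(v_k-y_k)^+$ far right groups remain. After pairing, the number of components that come from their tails is at most the larger of these two numbers. Thus $M_k-M_k'\le\ell_k$. The number of active rows is $U_k+y_k+z_k=L_k+\Gamma(u_k,v_k,y_k,z_k)+6\mu r$.
\end{proof}

It remains to choose the groups. A \emph{design} is a finite list of \emph{pieces} $(J_i,f_i,g_i,\sigma_i,\tau_i)$. Here $J_i\subset(0,1)$ is a closed interval of positive length, $f_i,g_i\ge0$ are heights, and $\sigma_i,\tau_i>0$. The design is \emph{balanced} if $f_i=g_i$ for all $i$. Define
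\begin{align}
u(x)&=\sum_i\frac{f_i}{\sigma_i}\,|J_i\cap[x,1]|,&y(x)&=\sum_if_i\sigma_i\mathbf 1_{J_i}(x),\\
v(x)&=\sum_i\frac{g_i}{\tau_i}\,|J_i\cap[0,x]|,&z(x)&=\sum_ig_i\tau_i\mathbf 1_{J_i}(x),\\
\mathrm{cost}&=\int_0^1\Gamma(u,v,y,z)\,dx,&\mathrm{vol}&=\sum_i\int_{J_i}\big(xf_i+(1-x)g_i\big)\,dx.
\end{align}

\begin{lemma}\label{lem_minimax}
The infimum of $\mathrm{cost}/\mathrm{vol}$ is at most $\kappa$ over balanced designs, and at most $\kappa^*$ over all designs.
\end{lemma}
\begin{proof}
For a design and an admissible pair, Fubini's theorem gives
\begin{align}\label{pairing}
&\int_0^1\big(au+(1-b)y+bv+(1-a)z\big)\nonumber\\
&\qquad=\sum_i\int_{J_i}\left[f_i\Big(\frac\alpha{\sigma_i}+(1-b)\sigma_i\Big)+g_i\Big(\frac\beta{\tau_i}+(1-a)\tau_i\Big)\right].
\end{align}
We use the following case of Sion's minimax theorem \cite{sion}. If $\mathcal X,\mathcal Y$ are convex subsets of topological vector spaces, $\mathcal X$ is compact, and $F$ is affine and continuous in each variable separately, then $\inf_{\mathcal Y}\max_{\mathcal X}F=\max_{\mathcal X}\inf_{\mathcal Y}F$.

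Let $\mathcal X$ be the set of admissible pairs, which is convex and weakly compact in $L^2$. Let $\mathcal Y$ be the set of quadruples $(u,v,y,z)$ of the volume-one designs in the class considered. It is convex, since lists can be concatenated and heights scaled. Let $F$ be \eqref{pairing}. By \eqref{Gamma}, $\max_{\mathcal X}F$ is the cost. So it suffices to bound $\inf_{\mathcal Y}F$ for each fixed $(a,b)$.

Let $x\in(0,1)$ be a Lebesgue point of $a$ and $b$. Take a single balanced piece of volume one, and shrink its interval to $x$. Then $F$ tends to the value at $x$ of $\alpha/\sigma+(1-b)\sigma+\beta/\tau+(1-a)\tau$. The infimum of this over $\sigma,\tau$ is $\phi(x)+\psi(x)$. A single piece with $g=0$ gives $\phi(x)/x$ in the same way, and one with $f=0$ gives $\psi(x)/(1-x)$. Almost every $x$ is a Lebesgue point, so both claims follow from \eqref{kappa}.
\end{proof}

Fix a design whose ratio $\mathrm{cost}/\mathrm{vol}$ is close to the infimum in its class. The ratio is continuous in the parameters and unchanged when all heights are scaled. We may therefore assume that $\sigma_i,\tau_i$ are rational, that $f_i/\sigma_i$ and $g_i/\tau_i$ are integers, and that some piece has $f_i=g_i>0$. Implied constants below depend only on the design.

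Choose an integer $S=\sqrt{2K}+O(1)$ for which all $\sigma_iS$ and $\tau_iS$ are integers. For every $i$ and every $j$ with $j/K\in J_i$, take $f_i/\sigma_i$ left groups with end $j$ and size $\sigma_iS$. Also take $g_i/\tau_i$ right groups with start $j+1$ and size $\tau_iS$. The required servers exist for large $K$, since $J_i\subset(0,1)$. We have $\mu=O(1)$ and $r=O(\sqrt K)$, and there are $O(K^{3/2})$ rows in all.

The numbers $u_k,v_k,y_k,z_k$ are $O(K)$, and $u_k=Ku(k/K)+O(1)$. Except for $O(\sqrt K)$ values of $k$ near the endpoints of the intervals $KJ_i$,
\begin{align}
y_k=\sum_{i:\ k/K\in J_i}\frac{f_i}{\sigma_i}\binom{\sigma_iS}2=Ky(k/K)+O(\sqrt K).
\end{align}
The mirror estimates hold for $v_k$ and $z_k$. Passing to Riemann sums,
\begin{align}\label{totals}
\sum_k\big(\Gamma(u_k,v_k,y_k,z_k)+6\mu r\big)=(\mathrm{cost}+o(1))K^2,\qquad\sum_k(U_k-\ell_k)=(\mathrm{vol}+o(1))K^2S.
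\end{align}
The piece with $f_i=g_i>0$ makes every $U_k$ of order $K^{3/2}$, so the lengths in Lemma~\ref{lem_scheme} are positive. Going from local privacy to the given privacy sets costs $o(\sqrt K)$ further symbols per row, or $o(K^2)$ in total. Hence
\begin{align}\label{ach}
\frac1R\le1+\frac{\mathrm{cost}/\mathrm{vol}+o(1)}{\sqrt N}.
\end{align}
With Lemma~\ref{lem_minimax}, this proves achievability for $C^*$.

\paragraph{Equalizing the lengths.}
For a balanced design, each $j$ contributes equally many rows with supports $[1:j]$ and $[j+1:K]$. So $U_k=U$ does not depend on $k$, and only the variation of $\ell_k$ must be corrected.

The sequences $u_k,v_k$ are monotone. The contribution of one piece to $y_k$ or $z_k$ is the convolution of the indicator of an interval with a non-negative kernel of mass $O(K)$. Hence $\ell_k$ has total variation $O(K)$. For some fixed $\epsilon>0$, it is also constant on $k\le\epsilon K$ and on $k\ge(1-\epsilon)K$. Write $\ell_k=\ell_0+\ell_k^{\downarrow}+\ell_k^{\uparrow}$, where $\ell_0=O(K)$ is a constant and
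\begin{align}
\ell_k^{\downarrow}=\sum_{j=k}^{K-1}(\ell_j-\ell_{j+1})^+,\qquad\ell_k^{\uparrow}=\sum_{j=1}^{k-1}(\ell_{j+1}-\ell_j)^+.
\end{align}
For each $j\in[K-1]$, add $\lceil\ell_j^{\downarrow}/S\rceil-\lceil\ell_{j+1}^{\downarrow}/S\rceil$ left groups with end $j$, and $\lceil\ell_{j+1}^{\uparrow}/S\rceil-\lceil\ell_j^{\uparrow}/S\rceil$ right groups with start $j+1$. These counts vanish near both ends of $[K]$, so all the new groups can have size $S+1$. Use each one separately, on new message symbols.

The new groups deliver $S\lceil\ell_k^{\downarrow}/S\rceil+S\lceil\ell_k^{\uparrow}/S\rceil$ symbols of $W_k$. Every length now lies between $L=U-\ell_0$ and $L+2S$, and we fix the surplus symbols to zero. There are $O(\sqrt K)$ new groups, and each adds $O(K)$ to the total excess, including its dummy queries. The surplus adds at most $2SK$. Thus the total length and the total excess keep the leading terms in \eqref{totals}, and \eqref{ach} holds with equal lengths. This proves achievability for $C$.

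\subsection{Bounds on the Constants}
We finish the proof of Theorem~\ref{thm_main} by verifying \eqref{numbers}.

\paragraph{Lower bound on $\kappa^*$.}
Take $a(x)=(1+2x)/4$ and $b(x)=1-a(x)=a(1-x)$. Then $\phi(x)^2/x^2=(1/x+3+2x)/4\ge(1+\sqrt2)^2/4$, and $\psi(x)=\phi(1-x)$.

\paragraph{Lower bound on $\kappa$.}
We define $a,b$ on $[0,\frac12]$ and extend them by $a(1-x)=b(x)$ and $b(1-x)=a(x)$. Then $\phi+\psi$ is symmetric about $\frac12$, and $\alpha(\frac12)=\beta(\frac12)$. Define $\xi(x)\in[0,0.21]$ by
\begin{align}
x=\int_0^{\xi}\frac{2(0.65)^2\,t}{(0.65)^2-(0.63-t)^2}\,dt.
\end{align}
The value $\xi=0.21$ is reached at $x_1=0.65\big(1.28\ln\frac{128}{107}-0.02\ln11.5\big)<0.12$. Let $x_2=x_1+0.3784<\frac12$, and set
\begin{align}
(a,b)=\begin{cases}\big(1-(0.63-\xi)^2/(0.65)^2,\ 0\big),&0\le x\le x_1,\\(0.42,\ 0.58),&x_1<x\le x_2,\\(0,\ 0),&x_2<x\le\frac12.\end{cases}
\end{align}
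On the first interval, $\alpha=\xi^2$. On the third, $\alpha=\beta=0.21^2+0.42\cdot0.3784=0.203028$. So on the first, $\beta=0.203028+0.58\cdot0.3784=(0.65)^2$.

It follows that $(\phi+\psi)/2=\xi+(0.63-\xi)=0.63$ on the first interval. On the second, $(\phi+\psi)/2=\sqrt{0.42\alpha}+\sqrt{0.58\beta}$ is concave, and its endpoint values exceed $0.631$ and $0.635$. On the third, it exceeds $0.9$. Hence $\kappa\ge1.26$.

\paragraph{Upper bounds.}
Let $f,g\ge0$ and $\sigma,\tau>0$ be measurable functions on $(0,1)$. Put $u(x)=\int_x^1f/\sigma$, $v(x)=\int_0^xg/\tau$, $y=f\sigma$ and $z=g\tau$. We have $\phi\le\alpha/\sigma+(1-b)\sigma$ and $\psi\le\beta/\tau+(1-a)\tau$. Exchanging integrals as in \eqref{pairing} shows that every admissible pair satisfies
\begin{align}\label{weak}
\int_0^1(f\phi+g\psi)\le\int_0^1\Gamma(u,v,y,z).
\end{align}
First take $f=\sigma=\sqrt x$ and $g=\tau=\sqrt{1-x}$. Then $u=z=1-x$ and $v=y=x$, so $\Gamma=1$. Since $\int_0^1(xf+(1-x)g)=\frac45$, \eqref{weak} gives $\kappa^*\le\frac54$.

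Next, let $P(t)=1-t+t^2$, $I_0=\int_0^1dt/P(t)=2\pi/(3\sqrt3)$ and $c=(2I_0)^{-1/2}$. For $0<t\le1$, let $x(t)=c^2\int_0^tsP(s)^{-2}ds$. Since $s\le P(s)$, we have $x(1)\le\frac12$. At the point $x(t)$, set
\begin{align}
f=g=\frac{P(t)}t,\qquad\sigma=\frac{ct^2}{P(t)},\qquad\tau=\frac c{P(t)}.
\end{align}
At $1-x(t)$, use the same values with $\sigma$ and $\tau$ exchanged. Between $x(1)$ and $1-x(1)$, set $f=g=0$ and $\sigma=\tau=1$.

Along $x(t)$, we have $f\,dx=c^2dt/P(t)$, $(f/\sigma)\,dx=c\,dt/t^2$ and $(g/\tau)\,dx=c\,dt$. Therefore $\int_0^1f=1$, and at $x(t)$ we get $u=z=c/t$ and $v=y=ct$. Thus $\Gamma=c+cP(t)/t$ at $x(t)$ and at $1-x(t)$. In the middle interval, $u=v=c$ and $y=z=0$, so $\Gamma=c$. Now \eqref{weak} gives $\kappa\le c+2c^3I_0=2c=\sqrt{3\sqrt3/\pi}$. This completes the proof of Theorem~\ref{thm_main}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm_large}}
For the upper bound, let $d_n=H_n(\emptyset)/L$. Privacy gives $\sum_kD_k\ge L\sum_n|\cP_n|d_n$, and \eqref{signal} gives $\sum_{n\in\cR_k}d_n\ge1$ for every $k$. So $(d_n)$ is a fractional cover of $[K]$ by the intervals $\cI_n$. A zero-one matrix with consecutive ones in each column is totally unimodular, so some integral cover has weight at most $\sum_n|\cP_n|d_n$. For even $N$, every cover contains both a left and a right server, and the longest interval of each kind already suffices. Hence $\sum_kD_k\ge L\Lambda$.

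For the lower bound, we may assume that $K$ is large. Let $s=\lceil\sqrt K\rceil$. Suppose the left and right servers that attain $\Lambda$ store $m$ and $m'$ messages, so that $m+m'\ge K$. Replace each of $m,m'$ by its nearest point in $[s:K-s]$. This map is monotone and commutes with $m\mapsto K-m$, so $m+m'\ge K$ still holds.

Use two groups of size $s$ separately: a left group with support $[1:m]$ and a right group with support $[K-m'+1:K]$. Together they deliver at least $s-1$ symbols of every message. Each of their servers is within $2s$ positions of the original server on its side, so the total download is at most $s(\Lambda+4\lambda s)$. Since $\Lambda\ge K$,
\begin{align}
C\ge\frac{(s-1)K}{s(\Lambda+4\lambda s)}=\frac K\Lambda-O(N^{-1/2}).
\end{align}

Under two-sided $h$-neighbor privacy, $|\cP_n|=\min(|\cI_n|+h,K)$, so we can take $\lambda=1$. Here $\Lambda$ is the minimum of $\min(m+h,K)+\min(K-m+h,K)$ over $m\in[3:K-3]$. This function of $m$ is concave and symmetric, so its minimum is at $m=3$. For $h\le N/2=K-3$, we get $\Lambda=K+h+\min(h,3)$, and the last claim follows.\hfill$\square$

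\section{Conclusion and Future Work}\label{sec_conc}
We showed that, under local privacy, the known rate for the pyramid storage graph can be asymptotically doubled, and we found the leading term of the remaining gap to $1$. Unequal message lengths strictly reduce this term. For cyclic storage with $\rho$ copies and $N\ge2\rho$, the corresponding term is $\sqrt{2/\rho}$. In both cases, our schemes use the queries that privacy forces on the user to cancel interference elsewhere.

Several questions remain. We do not know closed forms for $\kappa$ and $\kappa^*$, or the exact capacity for fixed $N$. When the privacy sets exceed the storage by $\Theta(\sqrt N)$ indices, Theorem~\ref{thm_large} shows that the second-order constant can change, but we have not determined it. It would also be interesting to know whether the ordering bounds of Lemma~\ref{lem_order} are tight to second order for other interval storage patterns.

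\end{document}
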